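# The price of a minimum cut in multi-product, multi-machine capacity expansion

Claude

*Autonomous unpublished manuscript*

We consider capacity expansion with $K$ product families, many tool types, stochastic demand and lost sales. The problem is known to be a minimum-cut problem under proportional production, but that policy can lose arbitrarily more revenue than necessary. We ask how close a minimum-cut model can come to revenue-maximizing production, in the worst case over the tool set, when its lost sales term does not depend on tool prices. Among production rules under which tools are complements for every family, the best ratio is exactly $(K+1)/2$, and a least-squares rule attains it. Among models that express lost sales as a sum of bottleneck terms, the best approximation factor is $(1+o(1))K/\ln K$. No submodular model improves on this order, even if it is used only to select the tools and production is then optimized.

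## 1. Introduction

A wafer fab commits to expensive tools long before it knows the demand for its products. A purchase plan must balance the price of the tools against the sales that would be lost without them. The amount lost depends on what the fab does when capacity runs short.

Zhang *et al.* (2004) showed that an optimal plan can be found by one minimum-cut computation if the fab follows *proportional production*. In its basic form, this policy cuts every product family by the same percentage. They mention revenue-maximizing production as an alternative but do not pursue it. The gap between the two policies is unbounded, even with two families and one tool type.

In this paper we ask how much of this gap must be accepted in order to keep the minimum cut. We give answers at three levels of generality.

- Production rules: Suppose that each family's output is supermodular in the capacities. Then the best worst-case ratio is exactly $(K+1)/2$. It is attained by letting each tool group spread its shortage over the families by least squares (Theorems 1 and 2).
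- Bottleneck models: The network of Zhang *et al.* can represent any sum of terms, each determined by a single worst tool group. The best factor by which such sums approximate optimal lost sales is $(1+o(1))K/\ln K$. It is attained by averaging over $K$ randomly perturbed lost sales cost vectors (Theorem 3).
- Submodular models: Every submodular model of lost sales selects, on some instance, a plan that costs $\Omega(K/\ln K)$ times the optimum. This holds even when the plan is operated with revenue-maximizing production (Theorem 4).

The upper bounds hold for any number of tool types, any horizon and any demand distribution with finite mean. The networks have polynomial size when demand lies on finitely many rays from the origin. The lower bounds need only one period and deterministic demand, but their number of tool types grows with $K$. They apply to models whose lost sales term is chosen without reference to tool prices.

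Section 2 reviews related work, and Section 3 sets out the model. We study production rules in Section 4 and general models of lost sales in Section 5. Section 6 concludes, and the remaining proofs are in the appendices.

## 2. Literature review

The network formulation of Zhang *et al.* (2004) is a closure problem in the sense of Picard (1976). Huh and Roundy (2005) and Huh *et al.* (2006) develop related continuous-time models. Swaminathan (2000) and Barahona *et al.* (2005) optimize production in each scenario and obtain stochastic integer programs. Huang and Ahmed (2009) and Yu and Shen (2024) give approximation algorithms for multi-stage programs of this kind. Chen *et al.* (2021) characterize the constraint structures under which optimization preserves supermodularity. We are not aware of work that optimizes over the production rules that admit a minimum cut.

The closest mathematical work concerns universal set cover, in which each element selects a covering set before it is known which elements must be covered. Jia *et al.* (2005) show that the best ratio is the square root of the number of elements, up to a logarithmic factor. Adamczyk *et al.* (2017) treat a stochastic version. Our quota rules are fractional, capacitated relatives of these assignments.

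Another line of work approximates one class of set functions by another (Badanidiyuru *et al.*, 2012; Devanur *et al.*, 2013). There, too, the bounds are stated in terms of the size of the ground set. In our problem the ground set consists of the tool types, which far outnumber the product families. Our bounds depend only on the number of families.

Several of our techniques have precedents. Least squares serves as an oblivious rule in electrical routing (Kelner and Maymounkov, 2011). Averaging over a symmetric covering instance is a standard source of lower bounds (Jia *et al.*, 2005; Immorlica *et al.*, 2008). The proof of Theorem 3 uses a knapsack-cover inequality (Carr *et al.*, 2000). The proof of Theorem 4 was suggested by the blowing-up lemma of Ahlswede *et al.* (1976).

## 3. Notation and planning model

Lost sales costs are linear and positive. We measure each family in units of revenue, so that one lost unit costs one dollar. The notation is as follows.

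$k$ = product family index; $k\in\{1,\dots,K\}$, where $K\ge2$;
$m$ = tool type index; $m\in\{1,\dots,M\}$;
$j$ = index of possible tool purchases; $j\in\{1,\dots,J\}$;
$\mathbf u_m$ = non-negative vector whose entry $u_{mk}$ is the time used on type $m$ by one unit of family $k$;
$\mathbf d$ = realized demand in a period;
$\kappa_m$ = capacity of tool type $m$ in that period;
$s_m$ = shortage of tool type $m$; $s_m=(\mathbf u_m\cdot\mathbf d-\kappa_m)^+$;
$\mathbf y$ = shortfall, i.e., demand minus production.

For a non-negative vector, $|\mathbf y|$ is the sum of its entries. The Euclidean norm is $\|\mathbf y\|$.

### 3.1. *Assumptions*

We follow Zhang *et al.* (2004), except that we do not impose proportional production.

**Assumption 1.** All purchases are scheduled at the start of a horizon of $T$ periods. The binary variable $x(j,t)$ indicates that purchase $j$ is available in period $t$. Purchases of one type are made in a given order and are irreversible, and lead times may fix some variables. The purchase cost is non-negative and linear in these variables. Demand has finite mean and is observed before production. There are no inventories or backorders.

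The shortfalls that relieve a shortage $\sigma\in[0,\mathbf u_m\cdot\mathbf d]$ of type $m$ form the convex set
$$C_m(\sigma)=\{\mathbf y:\ \mathbf 0\le\mathbf y\le\mathbf d,\ \mathbf u_m\cdot\mathbf y\ge\sigma\}.$$
Revenue-maximizing production loses
$$L^*(\mathbf s)=\min\{|\mathbf y|:\ \mathbf y\in C_m(s_m)\ \ \forall m\}.$$
The *true cost* of a plan is its purchase cost plus the expected sum of $L^*$ over the horizon.

### 3.2. *Cost models*

A *cost model* assigns to each pair $(\mathbf u,\mathbf d)$ a function $f(\mathbf s)$, which the planner uses in place of $L^*(\mathbf s)$. It does not depend on tool prices. We measure its quality in two ways.

1. The model has *factor* $\rho$ if $L^*\le f\le\rho L^*$ for all $\mathbf u$, $\mathbf d$ and $\mathbf s$.
2. The model has *planning ratio* $\rho$ if, in every instance, some plan that is optimal for the model has true cost at most $\rho$ times the minimum.

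Factor $\rho$ implies planning ratio $\rho$, for every plan that is optimal for the model. Indeed, the true cost of such a plan is at most its modeled cost. That is at most the modeled cost of the best plan, which is at most $\rho$ times the minimum true cost.

The model is *submodular* if
$$f(\mathbf s\vee\mathbf s')+f(\mathbf s\wedge\mathbf s')\le f(\mathbf s)+f(\mathbf s')\quad\forall\,\mathbf s,\mathbf s'.$$
Consider any minimum-cut formulation in which each purchase is a node, a purchase is made when its node is on the source side, and prices enter only through arcs from these nodes to the sink. Minimizing the rest of the cut over the other nodes gives a submodular function of the purchases (Topkis, 1978). Lower bounds for submodular models therefore cover all such formulations.

A *bottleneck model* with $N$ terms has the form
$$f(\mathbf s)=\sum_{i=1}^N\max_m g_{im}(s_m),\tag{1}$$
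where each $g_{im}$ is non-decreasing and $g_{im}(0)=0$. Each term is submodular: its value at $\mathbf s\vee\mathbf s'$ is the larger of its values at $\mathbf s$ and $\mathbf s'$, and its value at $\mathbf s\wedge\mathbf s'$ is at most the smaller. Proportional production with equal fill rates is the one-term model with $g_m(\sigma)=|\mathbf d|\sigma/(\mathbf u_m\cdot\mathbf d)$.

**Lemma 1.** *Suppose that demand in each period is supported on $R$ rays from the origin. Suppose also that, at each fixed capacity, every $g_{im}$ is piecewise linear along every ray, with at most $K+1$ pieces. Then planning with model (1) is a minimum-cut problem with $O(TRNK(J+M)^3)$ nodes.*

Appendix A proves the lemma and checks its hypothesis for the two models that we construct.

### 3.3. *Single-purchase instances*

Our lower bounds use *single-purchase instances*. These have one period and deterministic demand. Each tool type has one possible purchase, at a price $\pi_m\ge0$, which removes its shortage. A plan is described by the set $S$ of types that are **not** bought, and we write $L^*(S)$ and $f(S)$ accordingly.

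For a submodular $f$, define
$$\hat f(S)=\min_{S'\supseteq S}f(S')-\min_{S'}f(S'),\qquad \hat f(m\mid S)=\hat f(S\cup\{m\})-\hat f(S).$$
The function $\hat f$ is non-decreasing and submodular, and $\hat f(\emptyset)=0$. Hence $\hat f(m\mid S)$ is non-increasing in $S$. If $f$ is non-decreasing and $f(\emptyset)=0$, then $\hat f=f$.

**Lemma 2.** *Suppose that $f$ is submodular and achieves planning ratio $\rho$ on a single-purchase instance for all prices. Then, for all sets $X$, $B$ and $P$ of tool types,*
$$\hat f(X)\le\rho L^*(X),\tag{2}$$
$$L^*(P)\le\rho\Big[L^*(B)+\sum_{m\in P}\hat f(m\mid B)\Big].\tag{3}$$

Equation (2) prevents the model from buying unnecessary tools. Equation (3) prevents it from passing over useful ones. The proof is in Appendix B.

## 4. Production rules

### 4.1. *Quota rules*

For given $\mathbf u$ and $\mathbf d$, a *production rule* selects a shortfall $\mathbf y(\mathbf s)\in\bigcap_mC_m(s_m)$, with $\mathbf y(\mathbf 0)=\mathbf 0$. Its cost model is $|\mathbf y(\mathbf s)|$. The rule is *complementary* if every $y_k(\mathbf s)$ is submodular. Equivalently, its lost sales are submodular under every non-negative weighting of the families. Proportional production is complementary.

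In a *quota rule*, each tool type announces the cuts $\mathbf q_m(s_m)\in C_m(s_m)$ that it would make if it were the only type in short supply. We require $\mathbf q_m$ to be non-decreasing, with $\mathbf q_m(0)=\mathbf 0$. Each family then takes the largest cut announced for it:
$$y_k(\mathbf s)=\max_m q_{mk}(s_m).$$
This shortfall is feasible, and its cost is a bottleneck model with $K$ terms.

**Theorem 1.** *Every quota rule is complementary. Conversely, suppose that every family uses at least two tool types. Then every complementary rule is non-decreasing in $\mathbf s$, and some quota rule loses no more of any family at any shortage.*

**Proof.** Under a quota rule each $y_k$ is a bottleneck term, so it is submodular.

Now take a complementary rule and a family $k$. Let $\mathbf s\le\mathbf s'$ differ only in coordinate $m'$. Choose $m\ne m'$ with $u_{mk}>0$. Obtain $\bar{\mathbf s}$ and $\bar{\mathbf s}'$ from $\mathbf s$ and $\mathbf s'$ by raising coordinate $m$ to $\mathbf u_m\cdot\mathbf d$. At these two points type $m$ has no capacity, so $y_k=d_k$. Submodularity gives
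$$y_k(\mathbf s')-y_k(\mathbf s)\ge y_k(\bar{\mathbf s}')-y_k(\bar{\mathbf s})=0.$$
Thus $\mathbf y$ is non-decreasing. Let $\mathbf e_m$ be the $m$th unit vector, and put $\mathbf q_m(\sigma)=\mathbf y(\sigma\mathbf e_m)$. These are valid quotas, and $\mathbf y(\mathbf s)\ge\mathbf q_m(s_m)$ for all $m$. ■

### 4.2. *The least-squares rule*

The *least-squares rule* uses the quotas
$$q_{mk}(\sigma)=\min\{d_k,\lambda u_{mk}\},\tag{4}$$
where $\lambda\ge0$ is chosen so that $\mathbf u_m\cdot\mathbf q_m(\sigma)=\sigma$. A tool group thus cuts each family in proportion to the time that it uses per dollar, until the family is exhausted. The quotas are non-decreasing in $\sigma$. By the Kuhn–Tucker conditions, $\mathbf q_m(\sigma)$ is the point of $C_m(\sigma)$ nearest to the origin.

For example, take one tool type with capacity one, $\mathbf u_1=(1,\eta)$ and $\mathbf d=(1,1/\eta)$, where $0<\eta<1$. Then $L^*=1$. Proportional production loses $(1+1/\eta)/2$, which is unbounded as $\eta\to0$. The least-squares rule loses $(1+\eta)/(1+\eta^2)<1.21$.

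**Theorem 2.**

(i). *The least-squares rule has factor $(K+1)/2$.*

(ii). *No complementary rule has a planning ratio, or a factor, below $(K+1)/2$. This holds already with $K(K+1)/2$ tool types.*

**Proof.** (i) Let $\mathbf y^*$ attain $L^*(\mathbf s)$. Fix $m$ and write $\mathbf q=\mathbf q_m(s_m)$. Since $\mathbf y^*\in C_m(s_m)$, the nearest-point property gives $\mathbf q\cdot(\mathbf y^*-\mathbf q)\ge0$. This can be rewritten as
$$\|\mathbf q-\mathbf y^*/2\|\le\|\mathbf y^*\|/2.$$
Thus the quotas of all tool types lie in one ball, and $q_{mk}(s_m)\le(y^*_k+\|\mathbf y^*\|)/2$ for all $m$ and $k$. Maximizing over $m$ and summing over $k$,
$$|\mathbf y(\mathbf s)|\le\frac{|\mathbf y^*|+K\|\mathbf y^*\|}{2}\le\frac{K+1}{2}L^*(\mathbf s).$$

(ii) Let every demand equal one. Create a tool type for each set $A$ of one or two families. It spends one unit of time on each member of $A$ and has capacity $|A|-1$. One purchase removes its unit shortage.

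Let $X_k$ be the set of types used by family $k$. Dropping family $k$ relieves all of them, so $L^*(X_k)=1$. Take a complementary rule with cost $f$ and planning ratio $\rho$. Every family uses $K\ge2$ types, so Theorem 1 applies and $\hat f=f$. With the quotas from that theorem, Equation (2) gives
$$\rho\ge f(X_k)\ge q_{\{k\},k}(1)+\sum_{l\ne k}q_{\{k,l\},l}(1).$$
Feasibility requires $q_{\{k\},k}(1)=1$ and $q_{\{k,l\},k}(1)+q_{\{k,l\},l}(1)\ge1$. Summing over $k$ yields $K\rho\ge K+K(K-1)/2$. ■

The guarantee in (i) holds when the fab actually follows the rule. The bound in (ii) holds even if the fab abandons the rule once the tools are bought.

## 5. General cost models

A minimum cut needs only the total cost to be submodular, not the loss of each family. We now show that this freedom is worth a factor of order $\ln K$.

### 5.1. *Bottleneck models*

For a vector $\mathbf w$ of artificial lost sales costs, let
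$$g_m(\mathbf w,\sigma)=\min\{\mathbf w\cdot\mathbf y:\ \mathbf y\in C_m(\sigma)\}.$$
This is a continuous knapsack problem for one tool type. We use a multiple of
$$G(\mathbf s)=\frac1K\sum_{i=1}^K\max_m g_m(\mathbf w^i,s_m),\tag{5}$$
where $\mathbf w^1,\dots,\mathbf w^K$ do not depend on $\mathbf u$ or $\mathbf d$.

Fix $\varepsilon\in(0,1/4)$, and put
$$h=(1-\varepsilon)\ln K,\qquad n=\lceil e^h\ln(1/\varepsilon)\rceil.$$
Call a vector $\mathbf v\in\mathbb Z_+^K$ *light* if $\varepsilon|\mathbf v|\le h$. Write $\mathbf 1$ for the vector of ones.

**Lemma 3.** *For all sufficiently large $K$, there are vectors $\mathbf w^1,\dots,\mathbf w^K\ge\varepsilon\mathbf 1$ with the following properties.*

(i). *Their average is at most $(1+2\varepsilon)\mathbf 1$.*

(ii). *For any light vectors $\mathbf v^1,\dots,\mathbf v^n$ with disjoint supports, at least $(1-2\varepsilon)K$ indices $i$ satisfy $\mathbf w^i\ge\varepsilon(\mathbf 1+\mathbf v^l)$ for some $l$.*

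Appendix C shows that independent geometric entries work with probability tending to one.

**Theorem 3.** *As $K\to\infty$:*

(i). *There is a bottleneck model with $K$ terms and factor $(1+o(1))K/\ln K$.*

(ii). *Every bottleneck model, with any number of terms, has factor at least $(1-o(1))K/\ln K$.*

**Proof.** Part (ii) is proved in Appendix D. For (i), use the vectors of Lemma 3 in Equation (5). An optimal shortfall $\mathbf y^*$ lies in every $C_m(s_m)$, so
$$G(\mathbf s)\le\frac1K\sum_i\mathbf w^i\cdot\mathbf y^*\le(1+2\varepsilon)L^*(\mathbf s).\tag{6}$$

For the opposite direction, fix $\tau>G(\mathbf s)/(1-2\varepsilon)$. Call an index $i$ *costly* if $\max_mg_m(\mathbf w^i,s_m)\ge\tau$. Fewer than $(1-2\varepsilon)K$ indices are costly. We will construct a feasible shortfall that is small except on a few families. For a set $V$ of families, define
$$y^V_k=\begin{cases}\min\{d_k,\tau/\varepsilon\}&\text{if }k\in V,\\ \min\{d_k,\tau/h\}&\text{otherwise.}\end{cases}$$

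We claim that if $\mathbf y^V$ is infeasible, then there is a light vector $\mathbf v$, supported outside $V$, such that every index $i$ with $\mathbf w^i\ge\varepsilon(\mathbf 1+\mathbf v)$ is costly.

To see this, suppose that $\mathbf u_m\cdot\mathbf y^V<s_m$. Let $F=\{k\notin V:d_k>\tau/h\}$. The shortage left for the families in $F$ is
$$\sigma=s_m-\sum_{k\notin F}u_{mk}y^V_k>\frac{\tau}{h}\sum_{k\in F}u_{mk}\ge0.$$
Put $b_k=\tau u_{mk}/\sigma$ for $k\in F$, and $b_k=0$ otherwise. Then $|\mathbf b|<h$. Let $v_k=(\lceil b_k/\varepsilon\rceil-1)^+$, so that $\varepsilon\mathbf v\le\mathbf b\le\varepsilon(\mathbf 1+\mathbf v)$. The vector $\mathbf v$ is light and is supported in $F$.

Let $\mathbf w\ge\varepsilon(\mathbf 1+\mathbf v)$, and suppose that some $\mathbf y\in C_m(s_m)$ has $\mathbf w\cdot\mathbf y<\tau$. Then every $y_k<\tau/\varepsilon$. Since also $\mathbf y\le\mathbf d$, we have $y_k\le y_k^V$ for all $k\notin F$. Consequently $\sum_{k\in F}u_{mk}y_k\ge\sigma$, and
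$$\mathbf w\cdot\mathbf y\ge\mathbf b\cdot\mathbf y\ge\tau.$$
This contradiction shows that $g_m(\mathbf w,s_m)\ge\tau$ and proves the claim.

Start with $V=\emptyset$. While $\mathbf y^V$ is infeasible, apply the claim and add the support of $\mathbf v$ to $V$. The vectors produced have disjoint supports. If there were $n$ steps, Lemma 3(ii) would give at least $(1-2\varepsilon)K$ costly indices. The process therefore stops earlier, with $\mathbf y^V$ feasible and at most $nh/\varepsilon$ families in $V$. Letting $\tau$ decrease to $G(\mathbf s)/(1-2\varepsilon)$, we obtain
$$L^*(\mathbf s)\le\Big(\frac Kh+\frac{nh}{\varepsilon^2}\Big)\frac{G(\mathbf s)}{1-2\varepsilon}.\tag{7}$$

Let $f$ be the right-hand side of Equation (7). For fixed $\varepsilon$ we have $nh=O(K^{1-\varepsilon}\ln K)$. By Equation (6), $f$ has factor
$$\Big(\frac{1+2\varepsilon}{(1-2\varepsilon)(1-\varepsilon)}+o(1)\Big)\frac K{\ln K}.$$
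Now let $\varepsilon$ tend to zero sufficiently slowly with $K$. ■

### 5.2. *Submodular models*

It remains possible that a different kind of network would select much better plans. The next theorem rules this out. We construct a set of tool types whose shortages are cheap to relieve together. Submodularity then forces the model, once it has decided against buying these types, to attach almost no value to a typical further purchase.

**Theorem 4.** *Let $r=\lceil24\ln K\rceil$. Every submodular cost model has planning ratio at least*
$$\frac{K-r}{4r+1}=\Omega\Big(\frac K{\ln K}\Big).$$
*This holds already on single-purchase instances with at most $K^r$ tool types.*

**Proof.** Let $\rho$ be the planning ratio. We may assume that $K>r$ and $\rho\le K$. Put $\ell=\lfloor K/r\rfloor$.

Label $r\ell$ of the families by pairs $(i,k)$, with $1\le i\le r$ and $k\in\mathbb Z_\ell$. Give each of them demand four, and give the remaining families demand zero. There is one tool type for each $m=(m_1,\dots,m_r)\in\mathbb Z_\ell^r$. It spends one unit of time on each of the families $(i,m_i)$. Its capacity is $3r$, and one purchase removes its shortage of $r$.

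For $a\in\mathbb Z_\ell^r$, let $B(a)$ be the set of types that agree with $a$ in at least $r/4$ positions. A *diagonal* is a set of the form $\{m+k(1,\dots,1):k\in\mathbb Z_\ell\}$. The diagonals partition the tool types. We make three observations.

1. A shortfall of one in every labeled family relieves all shortages. By Equation (2), $\hat f\le\rho K$.
2. A shortfall of four in each family $(i,a_i)$ relieves all types in $B(a)$. Hence $L^*(B(a))\le4r$.
3. The types in a diagonal $P$ use disjoint sets of families. Hence $L^*(P)\ge r\ell$.

We next show that, for independent uniform $m,a\in\mathbb Z_\ell^r$,
$$E[\hat f(m\mid B(a))]\le\rho Ke^{-r/8}.\tag{8}$$

By Hoeffding's (1963) inequality, at most $2^re^{-r/8}$ binary words of length $r$ lie within distance $r/4$ of a given word. Greedy selection (Gilbert, 1952) therefore gives a set $\Omega$ of at least $e^{r/8}$ words, any two of which differ in at least $r/4$ positions.

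Draw $a^0$ and $a^1$ independently and uniformly from $\mathbb Z_\ell^r$. For a binary word $\omega$, let $m(\omega)$ be the type whose $i$th entry is $a_i^{\omega_i}$. Let $\bar\omega$ be the complement of $\omega$. For each fixed $\omega$, the types $m(\omega)$ and $m(\bar\omega)$ are independent and uniform.

If $\omega'$ and $\omega$ are distinct words in $\Omega$, then $m(\omega')$ agrees with $m(\bar\omega)$ wherever $\omega'$ differs from $\omega$. Thus $m(\omega')\in B(m(\bar\omega))$. Add the types $m(\omega)$, $\omega\in\Omega$, to the empty set one at a time. When $m(\omega)$ is added, all earlier types lie in $B(m(\bar\omega))$. Since marginal values are non-increasing,
$$\rho K\ge\hat f(\{m(\omega):\omega\in\Omega\})\ge\sum_{\omega\in\Omega}\hat f\big(m(\omega)\mid B(m(\bar\omega))\big).$$
Every summand has the expectation that appears in Equation (8). This proves that equation.

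By averaging, there are a point $a$ and a diagonal $P$ such that
$$\sum_{m\in P}\hat f(m\mid B(a))\le\ell\rho Ke^{-r/8}\le K^3e^{-r/8}\le1.$$
Equation (3), with the second and third observations, now gives $K-r\le r\ell\le\rho(4r+1)$. ■

Theorems 3 and 4 together show that the best factor and the best planning ratio of a submodular cost model are both $\Theta(K/\ln K)$.

## 6. Conclusions

We have measured the cost of keeping capacity expansion a minimum-cut problem when the model of lost sales does not depend on tool prices. The unbounded loss of proportional production is avoidable. The least-squares rule has factor $(K+1)/2$, which is 2.5 for four families, and no complementary rule has a better guarantee. In exchange it gives up equal fill rates. A loss of order $K/\ln K$ is unavoidable for every submodular model, and a bottleneck model attains that order.

These are worst-case results, and we have not tested the models on industrial data. Theorem 3 is asymptotic, and for small $K$ the least-squares rule is the relevant construction. We have not determined the leading constant for general submodular models. The lower bounds in Theorems 3 and 4 use superpolynomially many tool types, and the best ratio when $M$ is polynomial in $K$ remains open.

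## Appendices

### Appendix A: Proof of Lemma 1

Fix a period $t$, a ray $\{\delta\boldsymbol\phi:\delta\ge0\}$ and a term $i$. For a purchase $j$ of type $m$, let $\gamma_j(\delta)$ be the value of $g_{im}$ at the capacity held just before that purchase. Let $\gamma_0(\delta)$ be the value of the term when all purchases are available. By monotonicity, the term equals
$$\max\Big\{\gamma_0(\delta),\ \max_{j:\,x(j,t)=0}\gamma_j(\delta)\Big\}.$$

This expression involves $J+M$ piecewise linear functions. Split the ray into $O(K(J+M)^2)$ intervals, on each of which these functions are affine and have a fixed order. On one interval, list the purchases whose values exceed $\gamma_0$ so that $\gamma_{j_1}\ge\dots\ge\gamma_{j_p}$, and set $j_{p+1}=0$. The term is then
$$\gamma_{j_1}-\sum_{l=1}^p(\gamma_{j_l}-\gamma_{j_{l+1}})z_l,$$
where $z_l=1$ if purchases $j_1,\dots,j_l$ are all available, and $z_l=0$ otherwise.

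Take expectations over the interval. The coefficient of each $z_l$ is non-positive, so it suffices to impose $z_l\le x(j_l,t)$ and $z_l\le z_{l-1}$. The coefficients are computed from the distribution function and the partial expectation of $\delta$.

The objective is now linear. Every constraint, including those on the order and timing of purchases, states that one binary variable is at most another. Such a problem is a minimum-cut problem with one node per variable (Picard, 1976). Each interval contributes at most $J$ nodes, which gives the stated bound. ■

Both of our models satisfy the hypothesis. At demand $\delta\boldsymbol\phi$ and capacity $\kappa_m$, the quota in Equation (4) and the value $g_m(\mathbf w,s_m)$ each have the form
$$\delta\,\psi\big((\mathbf u_m\cdot\boldsymbol\phi-\kappa_m/\delta)^+\big).$$
Here $\psi$ is piecewise linear with at most $K$ pieces, because its slope changes only when a family is exhausted. The argument of $\psi$ is monotone in $\delta$, and the expression is affine in $\delta$ on each piece. One further piece covers the case of no shortage.

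### Appendix B: Proof of Lemma 2

The submodularity of $\hat f$ follows by applying that of $f$ to the supersets that attain the minima in its definition. Write $\pi(S)=\sum_{m\in S}\pi_m$. A plan is optimal for the model if it minimizes $f(S)-\pi(S)$. Because prices are non-negative, such a plan also minimizes $\hat f(S)-\pi(S)$. It therefore suffices to examine all minimizers of the latter function. Fix $\eta\in(0,1)$.

For Equation (2), list $X$ as $m_1,\dots,m_p$. Set
$$\pi_{m_l}=(1-\eta)\hat f(m_l\mid\{m_1,\dots,m_{l-1}\}),$$
and set all other prices to zero. Submodularity and monotonicity give $\pi(S)\le(1-\eta)\hat f(S)$, so $\hat f(S)-\pi(S)\ge\eta\hat f(S)$.

The empty set has value zero. Hence every minimizer has $\hat f(S)=\pi(S)=0$ and spends $\pi(X)=(1-\eta)\hat f(X)$ on tools. Leaving exactly $X$ unbought has true cost $L^*(X)$. Thus $(1-\eta)\hat f(X)\le\rho L^*(X)$.

For Equation (3), give each type in $B$ a price greater than $\max\hat f$. Set $\pi_m=\hat f(m\mid B)+\eta$ for $m\in P\setminus B$, and set all other prices to zero.

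Every minimizer $S$ contains $B$. It then contains $P$, since adding a missing $m\in P$ would change the objective by $\hat f(m\mid S)-\pi_m\le-\eta$. Its true cost is therefore at least $L^*(P)$. Leaving exactly $B$ unbought has true cost $L^*(B)+\pi(P\setminus B)$.

In both cases, let $\eta\to0$. ■

### Appendix C: Proof of Lemma 3

Draw all entries independently from $\{\varepsilon,2\varepsilon,\dots\}$, with
$$\Pr[w\ge\varepsilon(1+l)]=e^{-\varepsilon l},\qquad l=0,1,\dots.$$
The mean is $\varepsilon/(1-e^{-\varepsilon})\le1+\varepsilon$, and the moment generating function is finite near zero. By Chernoff's bound, (i) fails with probability at most $Ke^{-cK}$, where $c>0$ depends only on $\varepsilon$.

Fix light vectors $\mathbf v^1,\dots,\mathbf v^n$ with disjoint supports. For a given $i$, the $n$ events $\mathbf w^i\ge\varepsilon(\mathbf 1+\mathbf v^l)$ are independent, and each has probability at least $e^{-h}$. The probability that none occurs is at most $\exp(-ne^{-h})\le\varepsilon$. By Hoeffding's inequality, the probability that this happens for more than $2\varepsilon K$ indices is at most $e^{-2\varepsilon^2K}$.

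There are at most $(K+1)^{h/\varepsilon}$ light vectors. The number of lists is thus at most $(K+1)^{nh/\varepsilon}=e^{o(K)}$. A union bound completes the proof. ■

### Appendix D: Proof of Theorem 3(ii)

Use the instance in the proof of Theorem 2(ii), but with a tool type for every non-empty set of families. As before, $L^*(X_k)=1$.

Let $f$ be a bottleneck model with factor $\rho$. Decomposing each term into its level sets gives
$$f(S)=\sum_{\mathcal F}\mu_{\mathcal F}\,\mathbb 1[S\cap\mathcal F\ne\emptyset],$$
where $\mathcal F$ ranges over sets of tool types and $\mu_{\mathcal F}\ge0$. Let $p_{\mathcal F}$ be the fraction of families that use some type in $\mathcal F$. Let $H(\theta)$ be the sum of $\mu_{\mathcal F}$ over all $\mathcal F$ with $p_{\mathcal F}\ge\theta$. Then
$$\int_0^1H(\theta)\,d\theta=\sum_{\mathcal F}\mu_{\mathcal F}p_{\mathcal F}=\frac1K\sum_kf(X_k)\le\rho.\tag{A1}$$

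Fix $\varepsilon>0$ and $\theta\in(0,1)$, and put
$$r=r(\theta)=1+\Big\lceil\frac{(1+\varepsilon)\ln K}{\ln(1/\theta)}\Big\rceil.$$
Let $S$ consist of $\lfloor K/r\rfloor$ disjoint sets of $r$ families, chosen uniformly at random. Then $L^*(S)=\lfloor K/r\rfloor$.

Each member of $S$ belongs to $\mathcal F$ with probability at most $p_{\mathcal F}^r$. If $p_{\mathcal F}<\theta$, the probability that $S$ meets $\mathcal F$ is therefore at most
$$Kp_{\mathcal F}^r\le K\theta^{r-1}p_{\mathcal F}\le K^{-\varepsilon}p_{\mathcal F}.$$
Using Equation (A1), we obtain
$$\frac K{r(\theta)}-1\le E[f(S)]\le H(\theta)+K^{-\varepsilon}\rho.$$

Integrating over $\theta$ gives
$$(1+K^{-\varepsilon})\rho+1\ge\int_0^1\frac K{r(\theta)}\,d\theta.$$
For fixed $\theta$, the ratio $(\ln K)/r(\theta)$ tends to $\ln(1/\theta)/(1+\varepsilon)$. By Fatou's lemma,
$$\liminf_{K\to\infty}\frac{\rho\ln K}{K}\ge\frac1{1+\varepsilon}\int_0^1\ln(1/\theta)\,d\theta=\frac1{1+\varepsilon}.$$
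Since $\varepsilon$ is arbitrary, the result follows. ■
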